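\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\def\set#1{\{#1\}}
\def\tuple#1{\langle#1\rangle}
\def\HC{{\mathcal H}}
\def\XC{{\mathcal X}}
\def\AC{{\mathcal A}}
\def\CC{{\mathcal C}}
\def\GC{{\mathcal G}}
\def\PEC{{\mathcal{PE}}}
\def\NB{{\mathcal{NB}}}
\def\PL{{\mathcal{PL}}}
\def\NP{\mathrm{NP}}
\def\coNP{\mathrm{coNP}}
\def\Ppoly{\mathrm{P/poly}}
\def\NCpoly{\mathrm{NC^1/poly}}
\def\half{\tfrac12}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\begin{document}
\title{On the Length of Encodings of Preferred Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An argument system that is queried often may be compiled, at any cost, into a word from which its preferred extensions can be recognised in polynomial time. Dunne (2002) showed that such words cannot be both polynomially short and certifiable in $\NP$ unless $\NP=\coNP$. He left open what happens without certification. We replace his theorem by exact conditions and extend it to nearly exponential lengths. Encodings of polynomial length exist if and only if $\NP\subseteq\Ppoly$, and certifiable ones if and only if, in addition, $\NP=\coNP$. Propositional formulae of polynomial length suffice if and only if $\NP\subseteq\NCpoly$. Encodings of length $2^{O(n^{1-\varepsilon})}$, for $n$ arguments and some $\varepsilon>0$, exist if and only if the non-uniform version of the Satisfiability Hypothesis of Stearns and Hunt fails. All four equivalences hold for arbitrary systems, and also for systems of degree at most three that are two attacks away from being bipartite. Under the same hypothesis, the optimal exponent of $n$ is $0$, $1/2$ or $1$ for each class of underlying graphs closed under topological minors, and we determine which. Finally, with no assumption, some systems need formulae of length $n^{4-o(1)}$.
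\end{abstract}

\noindent{\bf Keywords:} Argument Systems, Preferred Extensions, Knowledge Compilation, Circuit Complexity

\section{Introduction}

The argument systems of Dung~\cite{dung} describe a debate by a directed graph, and identify the positions that can be held in it with certain sets of vertices. We are concerned with how much space is needed to store these positions so that they can be recognised quickly.

\begin{definition}
An {\em argument system} $\HC=\tuple{\XC,\AC}$ consists of a finite set $\XC$ of {\em arguments} and a set $\AC$ of ordered pairs of distinct arguments. We say that $x$ {\em attacks} $y$ when $\tuple{x,y}\in\AC$, and that a set attacks $y$ when one of its members does. A set $S\subseteq\XC$ is
\begin{enumerate}
\item[a)] {\em conflict-free} if it attacks none of its members;
\item[b)] {\em admissible} if it is conflict-free and attacks every attacker of its members;
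\item[c)] a {\em preferred extension} if it is admissible and has no admissible proper superset.
\end{enumerate}
We write $\PEC(\HC)$ for the set of preferred extensions and $n$ for $|\XC|$. The {\em graph} of $\HC$ is the simple undirected graph that joins two arguments when one attacks the other.
\end{definition}

The underlying decision problem is the following.
\begin{quote}
{\sc pref-ext}\\
{\bf Instance}: A system $\HC$ and a set $S$ of its arguments.\\
{\bf Question}: Does $S$ belong to $\PEC(\HC)$?
\end{quote}
It is $\coNP$-complete~\cite{dt}. Dunne~\cite{dunne02} asked whether it becomes easy when $\HC$ is first replaced by an encoding $\eta(\HC)$, on which unlimited effort may be spent. He considered three requirements.
\begin{enumerate}
\item[R1.] The encoding is {\em terse}: its length is polynomial in $n$.
\item[R2.] It is {\em extension tractable}: queries are answered in time polynomial in $n$ and its length.
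\item[R3.] It is {\em effective}: the claim $w=\eta(\HC)$ can be certified in $\NP$.
\end{enumerate}
An encoding meeting R1 and R2 is {\em concise}, and one meeting all three is {\em usefully concise}. The main theorem of~\cite{dunne02} is that usefully concise encodings do not exist if $\NP\neq\coNP$. Its proof guesses the encoding and checks it, so it depends on R3. It says nothing about circuits or formulae whose correctness is hard to certify. Problem~1 of~\cite{dunne02} asks whether formulae of polynomial length suffice; the lower bound noted there is of order $n^2/\log n$.

Much has since been learnt about the decision problems. Credulous acceptance is tractable for bipartite systems and for bounded treewidth~\cite{dunne07,dpw}. It remains hard for planar systems, for bounded degree~\cite{dunne07}, and for systems one argument away from bipartite~\cite{dos}. Baumann et al.~\cite{compact} show that {\sc pref-ext} stays hard when every argument lies in an extension. Strass~\cite{strass} compares the succinctness of argumentation formalisms under two-valued semantics. These results do not bound the length of arbitrary encodings of $\PEC(\HC)$.

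The closest work in method lies outside argumentation. The idea of placing every instance of a hard problem inside one knowledge base, so that compiling it yields small circuits, is due to Kautz and Selman~\cite{ks}. Cadoli et al.\ applied it to circumscription~\cite{cdss} and made it into a general theory~\cite{cdls}. Feige and Jozeph~\cite{fj} used a universal formula of nearly linear size to obtain conditional lower bounds against subexponential algorithms for 3-{\sc sat} with preprocessing. We use both ideas.

We prove the following.
\begin{enumerate}
\item Concise encodings exist exactly when $\NP\subseteq\Ppoly$. Usefully concise ones exist exactly when also $\NP=\coNP$. Dunne's Problem~1 has a positive answer exactly when $\NP\subseteq\NCpoly$ (Theorem~\ref{thm:poly}).
\item Suppose that {\sc sat} on $N$ input bits has no circuits of size $2^{O(N^{1-\varepsilon})}$ for any $\varepsilon>0$. Then R2 alone excludes encodings of length $2^{O(n^{1-\varepsilon})}$ for every $\varepsilon>0$. The supposition is also necessary for this conclusion, although a system may have quadratically many attacks (Theorem~\ref{thm:index}).
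\item Under that supposition, the classes of graphs closed under topological minors fall into three types, with optimal exponents $0$, $1/2$ and $1$ (Theorem~\ref{thm:classes}).
\item Unconditionally, some systems need formulae of length $n^{4-o(1)}$ (Theorem~\ref{thm:formula}).
\end{enumerate}

The supposition in item~2 is the circuit version of the Satisfiability Hypothesis of Stearns and Hunt~\cite{sh}. That hypothesis has been taken up~\cite{mit} in place of the Exponential Time Hypothesis, following the refutation of the latter in preprints of October 2026 by OpenAI and by Anthropic (see~\cite{ring}). We use the refutation only in Corollary~\ref{cor:subexp}, which gives encodings of length $2^{o(n)}$. Thus the bound in item~2 cannot be raised to $2^{\Omega(n)}$.

Section~2 fixes the definitions. Section~3 contains the results and their proofs, and Section~4 some remaining questions.

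\section{Definitions}

Sets of arguments are given by their $n$-bit characteristic vectors. Classes of systems are closed under renaming arguments. A graph is {\em subcubic} if its maximum degree is at most three. Two classes have a special role:
\begin{itemize}
\item $\NB$, the systems whose graph is subcubic and becomes bipartite when at most two attacks are deleted;
\item $\PL$, the systems whose graph is subcubic and planar.
\end{itemize}

\begin{definition}
An {\em encoding scheme} for a class $\CC$ is a pair $\tuple{\eta,P}$. Here $\eta:\CC\to\set{0,1}^*$ is any map, and $P$ is a deterministic program that accepts $\tuple{\eta(\HC),S}$ exactly when $S\in\PEC(\HC)$. Its {\em length} $\ell(n)$ is the maximum of $|\eta(\HC)|$ over $\HC\in\CC$ with at most $n$ arguments. The scheme is
\begin{enumerate}
\item[a)] {\em terse} if $\ell(n)$ is polynomially bounded;
\item[b)] {\em extension tractable} if $P$ runs in time polynomial in $n+|\eta(\HC)|$;
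\item[c)] {\em effective} if some non-deterministic polynomial-time program $Q$ accepts $\tuple{\HC,w}$, for $\HC\in\CC$, exactly when $w=\eta(\HC)$.
\end{enumerate}
It is {\em concise} if (a) and (b) hold, and {\em usefully concise} if (c) holds as well.
\end{definition}

For the class of all systems these are the notions of~\cite{dunne02}.

\subsubsection*{Representations by Circuits and Formulae}

Let $f_\HC$ be the characteristic function of $\PEC(\HC)$. Circuits and formulae use $\neg$ and binary $\wedge,\vee$. The length of a formula is its number of literal occurrences. Among the systems in $\CC$ with at most $n$ arguments, let $C_\CC(n)$ be the largest circuit complexity of $f_\HC$, and $L_\CC(n)$ the largest minimum formula length. We omit the subscript for the class of all systems. The classes $\Ppoly$ and $\NCpoly$ consist of the languages with polynomial-size circuits and formulae, respectively.

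A program running in time $t$ can be simulated by a circuit of size polynomial in $t$, in which $\eta(\HC)$ can be fixed. Conversely, a smallest circuit for $f_\HC$ can serve as $\eta(\HC)$. This gives the following fact.
\begin{quote}
$(*)$ An extension tractable scheme of length $\ell$ for $\CC$ implies $C_\CC(n)\le(n+\ell(n))^{O(1)}$. Some extension tractable scheme for $\CC$ has length $(n+C_\CC(n))^{O(1)}$.
\end{quote}

\begin{definition}
The {\em encoding index} $\iota(\CC)$ is the infimum of those $\alpha>0$ for which $\CC$ has an extension tractable scheme of length $2^{O(n^\alpha)}$. The number $\sigma$ is the infimum of those $\alpha>0$ for which satisfiability of {\sc cnf} formulae written with $N$ bits has circuits of size $2^{O(N^\alpha)}$. The {\em non-uniform Satisfiability Hypothesis} states that $\sigma=1$.
\end{definition}

A table of all extensions shows that $\iota(\CC)\le1$, and a truth table shows that $\sigma\le1$.

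\begin{definition}
A system $\HC$ {\em represents} a Boolean function $g(a)$ if each argument can be assigned a constant or a literal over $a$ such that, for every $a$, the set $S_a$ of arguments receiving the value $1$ satisfies
\[
S_a\notin\PEC(\HC)\iff g(a)=1 .
\]
\end{definition}

In this case $g$ is obtained from $\neg f_\HC$ by substituting constants and literals. So a circuit for $f_\HC$ gives one for $g$ with $O(n)$ further gates. A formula for $f_\HC$ gives one that is no longer for any non-constant $g$. For a {\sc cnf} formula $\Phi(a,z)$ we write $g_\Phi(a)=\exists z\,\Phi(a,z)$.

\subsubsection*{Networks}

A {\em labelling} of $\HC$ is a map $\lambda:\XC\to\set{0,\half,1}$ satisfying
\[
\lambda(x)=1-\max\set{\lambda(y): y\mbox{ attacks }x}\qquad(\max\emptyset=0).
\]
These are the complete labellings of Caminada~\cite{caminada}. The preferred extensions are exactly the maximal sets of the form $\lambda^{-1}(1)$~\cite{dung,caminada}.

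It is convenient to describe systems by equations. A {\em network} is a finite set of {\em nodes}, each node $z$ having one equation
\[
z=z_1\vee\cdots\vee z_r\ \ (r\ge1),\qquad z=z_1\wedge z_2,\qquad\mbox{or}\qquad z=\neg z_1\ \ (z_1\ne z).
\]
Cycles are allowed. A disjunction with $r=1$ is a {\em copy}. A compound expression stands for one node per operation. A {\em solution} assigns values in $\set{0,\half,1}$ satisfying the equations, where $\vee,\wedge,\neg$ mean maximum, minimum and subtraction from $1$.

The {\em system of a network} has the nodes as arguments, with the following auxiliary arguments and attacks.
\begin{itemize}
\item For a disjunction, one auxiliary argument is attacked by $z_1,\dots,z_r$ and attacks $z$.
\item For a conjunction there are two auxiliary arguments. The $i$th is attacked by $z_i$ and attacks $z$.
\item For a negation, $z_1$ attacks $z$.
\end{itemize}
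Eliminating the auxiliary arguments from the labelling equations gives the equations of the network. Hence labellings correspond bijectively to solutions. Each auxiliary argument always has the value $1-z$ for some fixed node $z$.

A network is {\em narrow} if each node has at most two operands, and its number of operands plus its number of uses as an operand is at most three. If all operations have at most two operands, we can make the network narrow by distributing values through binary trees of copies. This multiplies its size by a constant.

The system of a narrow network has a subcubic graph. That graph arises from the wiring diagram by subdividing wires and splitting vertices of degree at most three into two adjacent vertices. It is therefore planar if the diagram is.

\section{Properties of Extension Tractable Encoding Schemes}

We begin with the positive cases. Whenever {\sc pref-ext} is solvable in polynomial time on a class, the adjacency matrix is a usefully concise encoding for it.

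Let $\HC^S$ be obtained from $\HC$ by deleting $S$ and every argument that $S$ attacks. We use the following standard observation.
\begin{quote}
$(**)$ An admissible set $S$ is preferred if and only if $\HC^S$ has no non-empty admissible set.
\end{quote}
Indeed, if $R\supsetneq S$ is admissible, then $R\setminus S$ lies in $\HC^S$. Its attackers in $\HC^S$ are not attacked by $S$, so they are attacked by $R\setminus S$. Conversely, let $R'$ be admissible in $\HC^S$. No argument of $\HC^S$ attacks $S$ or is attacked by $S$, and so $S\cup R'$ is admissible in $\HC$.

\begin{proposition}\label{prop:one}
The systems whose graph becomes bipartite after deleting at most one edge have a usefully concise encoding scheme.
\end{proposition}
\begin{proof}
The class is closed under deleting arguments. By $(**)$ it suffices to decide in polynomial time whether a non-empty admissible set exists. By trying each edge, find a partition $\XC=Y\cup Z$ in which all edges join $Y$ to $Z$, except possibly one edge $st$ inside $Y$.

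Let $R$ be a non-empty admissible set. We claim that $Y$ or $Z$ contains such a set. This is clear if $R\cap Z$ is empty, or is non-empty and admissible. Otherwise some attacker of $R\cap Z$ is attacked by $R$ only along $st$. Say that $s\in R$ attacks $t$; then $t\notin R$. An attacker of $R\cap Y$ is now either $t$ or a member of $Z$, and in both cases it is attacked by $R\cap Y$. So $R\cap Y$ is admissible and contains $s$.

It remains to search the conflict-free sets $Z$, $Y\setminus\set{s}$ and $Y\setminus\set{t}$, or just $Z$ and $Y$ if there is no exceptional edge. The largest admissible subset of a conflict-free set is found by repeatedly removing a member that has an attacker not attacked by the current set, as in the bipartite case~\cite{dunne07}.
\end{proof}

We shall see that two attacks already give the full difficulty. The constructions let the query set certain switches, while the rest of the system stays undecided unless a given circuit can be satisfied.

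A {\em switch} is a node with equation $s=s$. A {\em switched circuit} has {\em guess nodes} $y_1,y_2,\dots$, followed by a sequence of {\em gates}. Each gate is a disjunction, conjunction or negation of guess nodes and earlier gates, or has the form
\[
z_1\vee(s\wedge z_2).
\]
In the last form $z_1,z_2$ are guess nodes or earlier gates, and $s$ is a new switch. Neither $s$ nor the {\em inner node} $s\wedge z_2$ is used by any other gate. For fixed Boolean values of the switches, induction on the gates gives two facts.
\begin{enumerate}
\item[(i)] If all guess nodes have value $\half$, so do all gates. An inner node then has value $0$ if its switch is $0$, and $\half$ otherwise.
\item[(ii)] Changing guess nodes from $\half$ to Boolean values does not change any gate whose value was already Boolean.
\end{enumerate}

We turn a switched circuit into a network in one of two ways. If it has one output gate $A$, we add the equations
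\begin{equation}\label{eq:one}
U=A\vee F,\qquad F=\neg U,\qquad y_i=(y_i\wedge\neg F)\vee F .
\end{equation}
If it has two output gates $A$ and $B$, we add
\begin{equation}\label{eq:two}
\begin{gathered}
U=(A\wedge T)\vee F,\qquad F=\neg U,\qquad W=(B\vee F)\wedge T,\qquad T=\neg W,\\
y_i=(y_i\wedge T)\vee F .
\end{gathered}
\end{equation}
Copies of nodes other than switches and inner nodes may be inserted freely.

\begin{lemma}\label{lem:close}
For a Boolean vector $s$ of switch values, let $g(s)=1$ if some Boolean values of the guess nodes give $A=1$ and, in case~\eqref{eq:two}, $B=0$. Otherwise let $g(s)=0$. The system of the network represents $g$.
\end{lemma}
\begin{proof}
In any solution, $U=0$ would give $F=1$ and then $U=1$. Hence $U\ge\half$. In case~\eqref{eq:one}, either $U=F=\half$, or $U=A=1$ and $F=0$.

In case~\eqref{eq:two}, $W=1$ would give $T=0$ and then $W=0$. Hence $W\le\half$. If $U=1$, then $F=0$, so $A=T=1$ and $W=0$. If $W=0$, then $T=1$, so $B=F=0$ and $U=1$. Thus either $U=F=W=T=\half$, or $U=T=A=1$ and $F=W=B=0$.

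In both cases, call solutions of the first kind {\em dormant} and those of the second kind {\em active}. In a dormant solution $y_i=(y_i\wedge\half)\vee\half=\half$. By (i), each Boolean $s$ extends to exactly one dormant solution $\lambda_s$. Its only nodes with Boolean values are the switches and the inner nodes whose switch is $0$. Put $S_s=\lambda_s^{-1}(1)$, including auxiliary arguments. Every argument has the value of a fixed node or its negation. So membership of an argument in $S_s$ is a constant or a literal over $s$.

Suppose $g(s)=1$. Give the guess nodes Boolean values witnessing this, put $U=1$ and $F=0$, and in case~\eqref{eq:two} put $T=1$ and $W=0$. Evaluating the other nodes gives a solution $\mu$. It agrees with $\lambda_s$ wherever $\lambda_s$ is Boolean. Hence $\mu^{-1}(1)$ contains $S_s$ and also $U\notin S_s$, and $S_s$ is not preferred.

Conversely, suppose $S_s$ is not preferred. Then $\mu^{-1}(1)\supsetneq S_s$ for some solution $\mu$. For each switch, $S_s$ contains either the switch or its auxiliary argument, so $\mu$ has switch values $s$. Since $\mu\ne\lambda_s$, it is active. Change each guess node of value $\half$ to $0$ and evaluate the gates again. By (ii) the outputs keep their values, so $g(s)=1$.
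\end{proof}

\begin{lemma}\label{lem:cnf}
Let $\Phi(a,z)$ be a {\sc cnf} formula with $v$ variables in all, $m\ge1$ non-empty clauses and $t$ literal occurrences. Then $g_\Phi$ is represented by
\begin{enumerate}
\item[a)] a system with $O(v+m)$ arguments, and
\item[b)] a system in $\NB$ with $O(v+t)$ arguments.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a guess node $y_l$ for each of the $2v$ literals $l$, and a switch $s_l$ for each literal over $a$. Put
\[
A=\bigwedge_{D\in\Phi}\ \bigvee_{l\in D}y_l,\qquad
B=\bigvee_{x}(y_x\wedge y_{\neg x})\ \vee\bigvee_{l\ \mathrm{over}\ a}(s_l\wedge y_l),
\]
where $D$ ranges over clauses and $x$ over variables. The terms containing switches are added one at a time, so this is a switched circuit.

Set $s_l=1$ exactly when $l$ is false under $a$. Then $A=1$ and $B=0$ say that the literals with $y_l=1$ meet every clause, are consistent with each other, and are consistent with $a$. Such literals exist exactly when $g_\Phi(a)=1$. Apply Lemma~\ref{lem:close} with~\eqref{eq:two}.

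For (a), use one disjunction node for each clause. There are $O(v+m)$ nodes, and each contributes at most three arguments.

For (b), use binary disjunctions and make the network narrow. The only negations are $F=\neg U$ and $T=\neg W$. Every attack other than these two joins a node to an auxiliary argument, so the system is in $\NB$.
\end{proof}

Let $\mathrm{sat}_{v,m}$ be the following function of $2vm$ bits $p_{ij},q_{ij}$. Form $m$ clauses over $y_1,\dots,y_v$, where clause $j$ contains $y_i$ if $p_{ij}=1$ and contains $\neg y_i$ if $q_{ij}=1$. The value is $1$ when their conjunction is satisfiable.

\begin{lemma}\label{lem:planar}
The function $\mathrm{sat}_{v,m}$ is represented by a system in $\PL$ with $O(vm)$ arguments.
\end{lemma}
\begin{proof}
Draw $v$ horizontal wires from left to right, carrying $y_1,\dots,y_v$ from top to bottom. Give each clause $j$ its own vertical strip. In that strip, start a wire $c=y_1\wedge\neg y_1$ above the top wire and let it descend to the right.

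When $c$ is immediately above the wire $y_i$, replace it first by $c\vee(p_{ij}\wedge y_i)$ and then by $c\vee(q_{ij}\wedge\neg y_i)$. The switches $p_{ij},q_{ij}$ and these gates fit between the two wires without crossings. Then let $c$ cross $y_i$. Below the bottom wire, conjoin $c$ with the result from the earlier strips. Call the final result $A$. On Boolean values, $A$ is the value of the formula.

Replace each crossing by the usual planar crossover (see~\cite{mccoll}). From $c$ and $y$ it computes $d=c\oplus y$, and then $c\oplus d=y$ above and $d\oplus y=c$ below. Each $b\oplus b'$ is drawn without crossings as $(b\wedge e)\vee(e\wedge b')$, where $e=\neg(b\wedge b')$. Use copies where wires branch. All wires advance to the right, so we obtain a planar switched circuit of size $O(vm)$. Its guess nodes and output lie on the outer boundary.

Now add~\eqref{eq:one} outside this drawing. Place $U$ and $F$ next to $A$, and run a path of copies of $F$ around the boundary to supply a copy $F_i$ next to each $y_i$. Realise the equation for $y_i$ as
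\[
N_i=\neg F_i,\qquad D_i=y_i'\wedge N_i,\qquad y_i=D_i\vee F_i,\qquad y_i'=y_i,
\]
with $y_i'$ feeding the horizontal wire. These nodes form the cycle $F_i,N_i,D_i,y_i',y_i$ with the single chord $D_iy_i$, so they need no crossing. The network is narrow and planar, and Lemma~\ref{lem:close} applies.
\end{proof}

The constructions in Lemmas~\ref{lem:cnf} and~\ref{lem:planar} take polynomial time. We can now give the exact form of Dunne's theorem.

\begin{theorem}\label{thm:poly}
Let $\CC$ be any class containing $\NB$ or $\PL$, for example the class of all systems.
\begin{enumerate}
\item[a)] $\CC$ has a concise encoding scheme if and only if $\NP\subseteq\Ppoly$.
\item[b)] $\CC$ has a usefully concise encoding scheme if and only if both $\NP\subseteq\Ppoly$ and $\NP=\coNP$.
\item[c)] $L_\CC(n)$ is polynomially bounded if and only if $\NP\subseteq\NCpoly$.
\end{enumerate}
\end{theorem}
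\begin{proof}
Take a language in $\NP$ and an input length $r$. By the Cook--Levin construction, its characteristic function on $\set{0,1}^r$ is $g_\Phi$ for a {\sc cnf} formula $\Phi(a,z)$ of polynomial size. Lemma~\ref{lem:cnf} represents it by a polynomial-size system in $\NB$. It is also obtained from some $\mathrm{sat}_{v,m}$ with polynomial $v,m$: substitute constants describing $\Phi$, and literals describing $r$ unit clauses that fix $a$. So Lemma~\ref{lem:planar} represents it by a polynomial-size system in $\PL$. A polynomial bound on $C_\CC$ or $L_\CC$ therefore gives $\NP\subseteq\Ppoly$ or $\NP\subseteq\NCpoly$, respectively.

Conversely, {\sc pref-ext} is in $\coNP$, and both non-uniform classes are closed under complement. Fixing the bits of $\HC$ in a circuit or formula for {\sc pref-ext} gives one for $f_\HC$. With $(*)$, this proves (a) and (c).

For (b), a usefully concise scheme gives $\NP\subseteq\Ppoly$ by (a). It gives $\NP=\coNP$ by the argument of~\cite{dunne02}, as follows. From a {\sc cnf} formula, the lemmas produce $\HC\in\CC$ and $S$ such that $S$ is preferred exactly when the formula is unsatisfiable. Guess $\eta(\HC)$, certify it with $Q$, and run $P$.

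Finally, assume both conditions. Let $\eta(\HC)$ be the lexicographically first among the shortest descriptions of circuits for $f_\HC$. This scheme is concise. The statement $w=\eta(\HC)$ says that $w$ describes a circuit agreeing with {\sc pref-ext} on every $S$, and that no earlier word does. It lies in the polynomial hierarchy, which equals $\NP$ because $\NP=\coNP$. So the scheme is effective.
\end{proof}

By the Karp--Lipton theorem~\cite{kl}, even a concise scheme that is not effective would collapse the polynomial hierarchy to its second level. Proposition~\ref{prop:one} shows that the two attacks in the definition of $\NB$ cannot be reduced to one, unless both conditions in (b) hold.

We turn to longer encodings. The lower bound needs a universal formula of nearly linear size. The following lemma is a variant of~\cite[Lemma~1]{fj}.

\begin{lemma}\label{lem:universal}
For each $N\ge2$ there is a {\sc cnf} formula $\Psi_N(a,z)$ with $O(N\log N)$ variables and literal occurrences that has the following property. From any {\sc cnf} formula $\Phi$ of at most $N$ bits one can compute, in time polynomial in $N$, a vector $a$ such that $g_{\Psi_N}(a)=1$ exactly when $\Phi$ is satisfiable.
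\end{lemma}
\begin{proof}
By splitting long clauses and repeating literals and clauses, convert $\Phi$ to an equisatisfiable formula with exactly $M$ clauses of three literal occurrences each. Here $M=O(N)$ depends only on $N$. List the $3M$ occurrences so that those of the same variable are consecutive.

Consider a circuit with inputs $z_1,\dots,z_{3M}$, one for each listed occurrence, and with three groups of control bits. The first group specifies for which $i$ the circuit requires $z_i=z_{i+1}$. The second sets a permutation network that moves the $z_i$ to their positions in the clauses. Such a network has $O(M\log M)$ gates, and its setting for a given permutation is computable in polynomial time~\cite{waksman}. The third group specifies which occurrences are negated. The circuit accepts if the required equalities hold and each clause contains a true literal.

When the control bits $a$ describe $\Phi$, this circuit is satisfiable exactly when $\Phi$ is. To obtain $\Psi_N$, add a variable and a constant number of defining clauses for each gate, and a unit clause for the output.
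\end{proof}

For the upper bound, the obstacle is that the natural formula for $\HC$ may have size $n^2$. Using it directly gives only $\iota\le2\sigma$, which is of no use when $\sigma\ge1/2$. We adapt Schuler's method of shortening clauses~\cite{schuler}.

\begin{lemma}\label{lem:sparse}
Let $\HC$ have $n$ arguments and let $k$ be an integer with $2\le k\le n$. There are at most $(6ek)^{n/k}$ {\sc cnf} formulae $\Phi_j(s,z)$, each with $O(n)$ variables and $O(nk)$ literal occurrences, such that an admissible set $S$ with characteristic vector $s$ is preferred if and only if $g_{\Phi_j}(s)=0$ for all $j$.
\end{lemma}
\begin{proof}
Describe a set $R$ by variables $r_x$, and introduce the $2n$ equations
\[
o_x=\bigvee_{\tuple{y,x}\in\AC}r_y,\qquad d_x=\bigvee_{\tuple{x,y}\in\AC}r_y\qquad(x\in\XC).
\]
Given these, $R$ is admissible exactly when $\neg r_x\vee\neg o_x$ and $\neg d_x\vee o_x$ hold for all $x$. With further variables $w_x$, the condition $S\subsetneq R$ is expressed by the clauses $\neg s_x\vee r_x$, $\neg w_x\vee r_x$, $\neg w_x\vee\neg s_x$ and $\bigvee_x w_x$. Apart from the equations, we have $O(n)$ literal occurrences.

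While some equation has more than $k$ variables on its right side, choose a set $K$ of $k$ of them and branch in two ways.
\begin{enumerate}
\item Add the clause $\bigvee_{r\in K}r$, add a unit clause making the left side true, and discard the equation.
\item Add the unit clause $\neg r$ for each $r\in K$, and delete the members of $K$ from all remaining equations.
\end{enumerate}
The conditions before branching are equivalent to the disjunction of those in the two branches.

A path in the resulting tree takes at most $2n$ steps of the first kind and at most $q=\lfloor n/k\rfloor$ of the second. Since $q\ge n/(2k)$, the number of leaves is at most
\[
\binom{2n+q}{q}\le\left(\frac{3en}{q}\right)^{q}\le(6ek)^{n/k}.
\]
At a leaf, the added clauses have at most $2n(k+1)+n$ literal occurrences. Each remaining equation can be written as clauses with $O(k)$ occurrences. Take the formulae at the leaves as the $\Phi_j$.
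\end{proof}

\begin{theorem}\label{thm:index}
We have $\iota(\NB)=\sigma$. For every class $\CC\supseteq\NB$, including the class of all systems,
\[
\sigma\ \le\ \iota(\CC)\ \le\ \frac{2\sigma}{1+\sigma}.
\]
In particular, $\CC$ has an extension tractable scheme of length $2^{O(n^{1-\varepsilon})}$ for some $\varepsilon>0$ if and only if the non-uniform Satisfiability Hypothesis fails.
\end{theorem}
\begin{proof}
Let $\alpha>\iota(\CC)$. By $(*)$, $C_\CC(n)=2^{O(n^\alpha)}$. By Lemma~\ref{lem:cnf}(b), the function $g_{\Psi_N}$ of Lemma~\ref{lem:universal} is represented by a system in $\NB$ with $O(N\log N)$ arguments. Satisfiability on $N$ bits therefore has circuits of size $2^{O((N\log N)^\alpha)}$. Hence $\sigma\le\alpha$, which proves the lower bound.

The upper bounds are trivial if $\sigma=1$. Otherwise fix $\alpha$ with $\sigma<\alpha<1$. To compute $f_\HC$, first test admissibility using $O(n^2)$ gates. Then test the satisfiability of each $\Phi_j$ from Lemma~\ref{lem:sparse}, with unit clauses added to fix $s$. Each test concerns a formula of $O(nk\log n)$ bits. Thus
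\[
\log C(n)=O\left(\frac nk\log k+(nk\log n)^\alpha\right).
\]
For $k=\lceil n^{(1-\alpha)/(1+\alpha)}\rceil$ this is $O(n^{2\alpha/(1+\alpha)}\log n)$. Apply $(*)$ and let $\alpha$ decrease to $\sigma$.

For $\HC\in\NB$, each equation in the proof of Lemma~\ref{lem:sparse} has at most three variables on its right side. A single formula of $O(n\log n)$ bits then suffices, giving $\iota(\NB)\le\sigma$. The last assertion follows because $2\sigma/(1+\sigma)<1$ whenever $\sigma<1$.
\end{proof}

The lower bound does not require $\eta$ to be certifiable or even computable. It also allows each query time polynomial in the whole length of the encoding.

The same lemma shows that the exponential table is not optimal. We use the recent result that, for every $\delta>0$, satisfiability of 3-{\sc cnf} formulae on $v$ variables is decidable in time $O(2^{\delta v})$. The preprint~\cite[Corollary~2]{ring} states this even for counting solutions.

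\begin{corollary}\label{cor:subexp}
Given the result just quoted, the class of all systems has an extension tractable scheme of length $2^{o(n)}$.
\end{corollary}
\begin{proof}
For $\varepsilon>0$, choose a constant $k$ with $(6ek)^{1/k}\le2^\varepsilon$. Splitting clauses turns each satisfiability test above into one for a 3-{\sc cnf} formula with at most $cn$ variables, where $c$ depends only on $k$. Take $\delta=\varepsilon/c$. This gives $C(n)\le2^{O(\varepsilon n)}$ for large $n$, with an absolute constant in the exponent. Since $\varepsilon$ is arbitrary, $C(n)=2^{o(n)}$, and $(*)$ applies.
\end{proof}

Dunne also raised the possibility of concise encodings for special classes of systems. We next treat all classes of graphs closed under topological minors, that is, under taking subgraphs and suppressing vertices of degree two. These include the minor-closed classes and the classes defined by a bound on the degree.

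\begin{theorem}\label{thm:classes}
Let $\GC$ be a class of graphs closed under topological minors, and let $\CC$ consist of all systems whose graph lies in $\GC$.
\begin{enumerate}
\item[a)] If $\GC$ omits some planar subcubic graph, then $\CC$ has a usefully concise scheme.
\item[b)] If $\GC$ contains all planar subcubic graphs but omits some subcubic graph, then $\sigma/2\le\iota(\CC)\le1/2$.
\item[c)] If $\GC$ contains all subcubic graphs, then $\sigma\le\iota(\CC)\le1$.
\end{enumerate}
Theorem~\ref{thm:poly} applies in cases (b) and (c). Under the non-uniform Satisfiability Hypothesis, the index in the three cases is exactly $0$, $1/2$ and $1$.
\end{theorem}
\begin{proof}
For a graph of treewidth $w$, a tree decomposition of width $O(w)$ can be found in time $2^{O(w)}n^{O(1)}$~\cite{rs13}. Within the same bound one can then decide whether a given argument lies in an admissible set~\cite{dpw}. By $(**)$, this also bounds the time for {\sc pref-ext}.

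A subcubic graph $J$ is a minor of a graph exactly when it is a topological minor of it. So if $J\notin\GC$, no member of $\GC$ has $J$ as a minor. Excluding a fixed planar minor bounds the treewidth by a constant~\cite{rs5}, which gives (a). Excluding any fixed minor bounds it by $O(\sqrt n)$~\cite{ast}. In case (b), the adjacency matrix followed by $2^{\lceil\sqrt n\rceil}$ zeros is therefore an extension tractable encoding.

For the lower bound in (b), note that $\CC\supseteq\PL$. A {\sc cnf} formula of $N$ bits can be converted in polynomial time into an input of $\mathrm{sat}_{N,N}$. By Lemma~\ref{lem:planar}, this function is represented in $\CC$ with $O(N^2)$ arguments. For $\alpha>\iota(\CC)$ we obtain circuits of size $2^{O(N^{2\alpha})}$ for satisfiability, so $\sigma\le2\alpha$.

In case (c) we have $\CC\supseteq\NB$, and Theorem~\ref{thm:index} applies.
\end{proof}

By Theorem~\ref{thm:poly}(c), a superpolynomial lower bound on $L(n)$ would prove $\NP\not\subseteq\NCpoly$. The counting bound $n^2/\log n$ can nevertheless be almost squared without any assumption. We use Andreev's method of composing a hard function with parities~\cite{andreev}, and store the truth table of that function in the attacks.

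\begin{theorem}\label{thm:formula}
$L(n)=\Omega\bigl(n^4/((\log n)^2(\log\log n)^3)\bigr)$.
\end{theorem}
\begin{proof}
Let $k$ be large, $K=2^k$ and $m=\lfloor K/k\rfloor$. By the counting argument of Riordan and Shannon~\cite{riordan}, some function $\gamma$ of $2k$ bits needs formulae of length $\Omega(K^2/\log k)$. Divide a vector $a$ of $2km$ variables into $2k$ blocks of size $m$. Let $b_i$ be the parity of block $i$, and put $h(a)=\gamma(b_1,\dots,b_{2k})$.

We express $h$ as $g_\Phi$ using $O(K)$ variables and clauses. The $b_i$ are defined by $O(km)$ variables and clauses computing partial parities. For each binary word $\tau$ of length between $1$ and $k$, take a variable $c_\tau$. One clause says that $c_\tau$ implies that $b_{k+|\tau|}$ equals the last bit of $\tau$. If $|\tau|>1$, another says that $c_\tau$ implies $c_{\tau'}$, where $\tau'$ is $\tau$ without its last bit. Thus $c_\tau$ can be true only for prefixes $\tau$ of $b_{k+1}\cdots b_{2k}$, and it may be true for all of them. Finally, for each $\rho\in\set{0,1}^k$ include the single clause
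\[
\bigvee_{i=1}^k(b_i\ne\rho_i)\ \vee\bigvee_{\tau\in\set{0,1}^k:\ \gamma(\rho,\tau)=1}c_\tau .
\]
Then $g_\Phi=h$. By Lemma~\ref{lem:cnf}(a), $h$ is represented with $O(K)$ arguments.

Let $\Lambda$ be the minimum formula length of $h$. Leave each variable free independently with probability $p$, and otherwise give it a uniformly random value. Tal's shrinkage theorem~\cite{tal} states that the restricted function has expected minimum formula length $O(p^2\Lambda+p\sqrt\Lambda)$.

Take $p=\ln(4k)/m$. A given block has no free variable with probability at most $e^{-pm}=1/(4k)$. So with probability at least $1/2$, every block has a free variable. In that event, further restrictions and negations of variables yield $\gamma$. Hence
\[
p^2\Lambda+p\sqrt\Lambda=\Omega(K^2/\log k).
\]
The right side tends to infinity, so $p^2\Lambda=\Omega(K^2/\log k)$. Therefore $\Lambda=\Omega(K^4/(k^2(\log k)^3))$. For given $n$, choose $K=\Theta(n)$ so that the system has at most $n$ arguments.
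\end{proof}

These systems are not explicit, since $\gamma$ is chosen by counting. The theorem gives no new formula lower bound for a language in $\NP$.

\section{Conclusions}

The effectiveness requirement of~\cite{dunne02} accounts precisely for the condition $\NP=\coNP$. Without it, concise encodings exist exactly when satisfiability has polynomial-size circuits. The correspondence persists for lengths $2^{O(n^{1-\varepsilon})}$, and it holds already for subcubic systems that are two attacks away from bipartite. The superpolynomial lower bounds are conditional, but Theorems~\ref{thm:poly} and~\ref{thm:index} show that, for the class of all systems, their conditions cannot be weakened.

Three questions remain. The bounds of Theorem~\ref{thm:index} meet when $\sigma$ is $0$ or $1$, but not in between.

\begin{problem}
Is the encoding index of the class of all systems equal to $\sigma$, whatever the value of $\sigma$?
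\end{problem}

The proof of Theorem~\ref{thm:poly}(b) certifies a circuit by collapsing the polynomial hierarchy. It has no evident counterpart for nearly exponential lengths.

\begin{problem}
Find a necessary and sufficient complexity-theoretic condition for an effective, extension tractable scheme of length $2^{O(n^{1-\varepsilon})}$, for some $\varepsilon>0$.
\end{problem}

Lastly, suppressing a vertex changes the parity of cycles. Theorem~\ref{thm:classes} therefore does not cover the bipartite graphs or the class in Proposition~\ref{prop:one}.

\begin{problem}
Assuming $\NP\not\subseteq\Ppoly$, for which classes of graphs closed under odd minors do the corresponding systems have concise encodings?
\end{problem}

\end{document}
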